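# ON THE COST OF LONG-RANGE DEPENDENCE IN NONPARAMETRIC REGRESSION WITH DIFFUSION ERRORS

Claude

*Autonomous unpublished manuscript*

We study nonparametric regression with errors $Z(\lambda i/n)$, where $Z$ is stationary, $\lambda\to\infty$ and $\lambda/n\to0$. We take $Z$ to be a smooth, mean-reverting diffusion whose volatility function $\sigma$ is bounded away from zero and infinity. A second-order kernel estimator with the best bandwidth then has mean integrated squared error of order $\lambda^{-4/5}$. We show that this is the minimax rate only if $\sigma$ is constant. Otherwise, with the law of $Z$ unknown, the rate is $\lambda^{-1}+n^{-4/5}$. Over periodic Sobolev classes of integer order at least two we find the exact asymptotic risk. It is the variance of the sample mean plus Pinsker's bound for $n$ independent observations, each having Fisher information $2E(\sigma'/\sigma)^2$. This risk is attained, to within any prescribed factor exceeding 1, by an estimator that requires only bounds on the unknown functions. Its bandwidth is chosen as for independent data. An upper bound is also obtained for a class of non-Markov errors with nonintegrable autocovariance.

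*Key words and phrases.* Bandwidth choice, correlated errors, diffusion process, Fisher information, long-range dependence, minimax risk, nonparametric regression, Pinsker's constant.

## 1. Introduction

Altman (1990), Chu and Marron (1991) and Hart (1991) showed that correlation among the errors must be allowed for when a regression curve is smoothed. Hall, Lahiri and Polzehl (1995) extended that work to very long ranges of dependence. They modelled the error at $x$ as $Z(\lambda x)$, where $Z$ is a stationary process with integrable autocovariance $\gamma$, and $\lambda$ may diverge much more slowly than the sample size $n$. When $\lambda=o(n)$ they found that $\lambda$ takes the place of $n$. The optimal bandwidth is of size $\lambda^{-1/5}$, the resulting mean integrated squared error (MISE) is of size $\lambda^{-4/5}$, and the bandwidth can be estimated by using a block length or leave-out number matched to $\lambda$.

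This leaves open whether the loss of all but $\lambda$ of the $n$ observations is due to the dependence or to the method of estimation. We answer that question for smooth, mean-reverting diffusions,
$$dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t,$$
with $\sigma$ bounded away from zero and infinity. If $\sigma$ is constant, as it is for the Gaussian process simulated by Hall, Lahiri and Polzehl, the loss is unavoidable. In every other case the rate $\lambda^{-4/5}$ can be improved. When $b$ and $\sigma$ are unknown, the minimax MISE over periodic regression functions $m$ with $\int(m^{(s)})^2\le Q^2$, for an integer $s\ge2$, is asymptotic to
$$\frac1\lambda\int_{-\infty}^\infty\gamma\;+\;\{(2s+1)Q^2\}^{1/(2s+1)}\Big\{\frac{s}{\pi(s+1)\,nI}\Big\}^{2s/(2s+1)},\qquad I=2E\Big\{\frac{\sigma'(Z_0)}{\sigma(Z_0)}\Big\}^2, \tag{1.1}$$
in the sense of Theorems 2.2 and 2.3. The first term is the variance of the sample mean. The second is the minimax risk for $n$ *independent* normal errors with variance $1/I$. Thus the range of dependence affects only the cost of estimating the single number $\int m$. For $s=2$ and $\lambda=o(n^{4/5})$, the entire curve is estimated as accurately as if it were known up to an additive constant.

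The explanation is that the squared difference between neighbouring responses has conditional mean nearly proportional to $\sigma^2\{Y_i-m(x_i)\}$. Viewed as a function of position and response, the roughness of the data is therefore constant along vertical translates of the graph of $m$. The errors in this second regression are martingale differences, however strongly the original errors are correlated. We recover $m$ from it without knowing $\sigma$ or $\lambda$, and then choose a bandwidth by Mallows' criterion. No block length is needed.

The results are stated in Section 2, illustrated in Section 3 and proved in Section 4. They require the volatility to be a function of the level of the error, and they do not cover additional measurement error. They are asymptotic, and our preliminary estimator solves a nonconvex problem. We make no claim about numerical performance.

Slow minimax rates for regression with long-memory Gaussian errors were established by Hall and Hart (1990) and Wang (1996). Opsomer, Wang and Yang (2001) surveyed smoothing under dependence, and recent selection rules include those of De Brabanter, Cao, Gijbels and Opsomer (2018) and Caron Parte, Dedecker and Michel (2026). Rates having the same two-term form as (1.1) were obtained by Efromovich (1999) and Yang (2001) for random designs, where randomization separates correlated errors. Our design is fixed and ordered. Beran (1991) and Koul and Surgailis (1997) found that $M$-estimators of location behave like the mean under long memory. For independent errors, Young, Shah and Samworth (2026) obtained gains over local polynomials by adapting to non-normality.

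Several of our ingredients have precedents. That a variance function can carry information about a mean is familiar in parametric regression [Carroll and Ruppert (1988)]. That volatility parameters of a densely sampled diffusion are estimable faster than drift parameters is also well known [Kessler (1997), Gobet (2002)]; this is the closest antecedent of our result. Least squares with an unknown link function was studied by Horowitz and Mammen (2007). The constant in (1.1) is due to Pinsker (1980), and Efromovich (1996) attained its Fisher information version by scoring, for independent data. Our treatment of the criterion of Mallows (1973) follows the lines of Li (1987) and Kneip (1994). The use of the van Trees inequality for Pinsker's bound is as in Belitser and Levit (1995).

## 2. Main results

### 2.1. *Model and basic properties*

We observe
$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad \varepsilon_i=Z(\lambda x_i),\qquad 0\le i\le n. \tag{2.1}$$
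Here $Z_t=Z(t)$ is strictly stationary, with zero mean, finite variance and autocovariance $\gamma$. It is assumed throughout that $\lambda=\lambda_n\to\infty$ and $\Delta=\lambda/n\to0$, each arbitrarily slowly. Sums over $i$ run from $0$ to $n-1$, and $\bar Y$ and $\bar\varepsilon$ are the corresponding averages.

Write $\|\cdot\|$ for the norm of $L^2[0,1]$. Fix $L>0$, and let $\mathscr M$ be the class of functions on $[0,1]$ with absolutely continuous derivative, $\sup|m|\le L$ and $\|m''\|\le L$. For an integer $s\ge2$ and $0<Q\le L$, let $\mathscr M_s(Q)$ consist of those $m\in\mathscr M$ whose periodic extension has $s$ weak derivatives, with $\|m^{(s)}\|\le Q$.

Suppose that
$$dZ_t=b_t\,dt+\sigma(Z_t)\,dW_t,$$
where $W$ is a Brownian motion for a filtration $(\mathscr F_t)$ with respect to which $Z$ and $b$ are progressively measurable. The drift may depend on the whole past. Put $a=\sigma^2$. We use two conditions.

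**(C1)** The function $\sigma$ is positive and bounded away from zero, and $\sigma$ and each of its derivatives are bounded. For every $q\ge1$, $E|b_t|^q\le C_q$ and $E|b_t-b_u|^q\le C_q|t-u|^{q/2}$.

**(C2)** The variable $Z_0$ has a density $p$ that is bounded away from zero on compact sets. There is a $\kappa\in(0,\frac12]$ such that, for every $q\ge1$,
$$E\Big|l^{-1}\sum_{i=0}^{l-1}\phi(Z_{it})-E\phi(Z_0)\Big|^q\le C_q(lt)^{-\kappa q}$$
whenever $0<t\le1$, $lt\ge1$, and $\phi$ is bounded by 1 and has Lipschitz constant at most 1.

We call $Z$ a *regular diffusion* if $\sigma$ is as in (C1) and $b_t=b(Z_t)$, where each derivative of $b$ of order at least one is bounded and $zb(z)\le C-cz^2$ for some $C,c>0$. A *regular family* is a set of regular diffusions for which all these bounds hold with common constants. For a regular diffusion define
$$\tau^2=\int_{-\infty}^\infty\gamma,\qquad I=2E\{\sigma'(Z_0)/\sigma(Z_0)\}^2 .$$
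Then $I>0$ if and only if $\sigma$ is not constant. Lemma 4.1 shows that regular diffusions satisfy (C1) and (C2) with $\kappa=\frac12$, and that $E\bar\varepsilon^2\sim\tau^2/\lambda$. Its proof shows that they also satisfy the assumptions on $Z$ made by Hall, Lahiri and Polzehl (1995).

### 2.2. *Estimation from squared increments*

Choose constants $A>1$ and $B>L+2$, and an integer $r$. Put
$$D_i=(Y_{i+1}-Y_i)^2,\qquad \mathscr I=\{i\le n-1:|Y_i|\le B\},\qquad \mathscr J=[-B-L,B+L].$$
Let $\mathscr C$ be the cone of functions $f$ on $\mathscr J$ for which $f^{(r-1)}$ is Lipschitz and
$$\max_{0\le j\le r}\operatorname{ess\,sup}|f^{(j)}|\le A\min f .$$
Let $(\hat f,\hat g)$ be a measurable minimizer, over $\mathscr C\times\mathscr M$, of
$$\sum_{i\in\mathscr I}\big[D_i-f\{Y_i-g(x_i)\}\big]^2. \tag{2.2}$$
A minimizer exists by compactness. The criterion can determine $g$ only up to an additive constant, so we take
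$$\hat m=\hat g+n^{-1}\sum_i\{Y_i-\hat g(x_i)\}.$$
Because $\mathscr C$ is a cone, the unknown scale $\Delta$ of the $D_i$ plays no part in the definition.

**THEOREM 2.1.** *Assume* (C1) *and* (C2)*, and that $\sigma$ is not constant. Let $0<\delta<\frac12$ and $r\ge6/(\kappa\delta)$. Take $B$ so large that $\sigma$ is not constant on $[-B+L+1,B-L-1]$, and take $A\ge2\max_{0\le j\le r}\sup|a^{(j)}|/\inf a$. Then*
$$\sup_{m\in\mathscr M}E\|\hat m-m-\bar\varepsilon\|^2=O\{n^{-4/5}+\lambda^{-4(1-\delta)}+(\lambda/n)^2\}. \tag{2.3}$$
*If $Z$ is a regular diffusion, the term $(\lambda/n)^2$ may be omitted.*

For a regular diffusion with nonconstant $\sigma$, the MISE of $\hat m$ is therefore $\{1+o(1)\}\tau^2/\lambda+O(n^{-4/5})$, which is always $o(\lambda^{-4/5})$. If $\lambda\ge n^{1/(5-5\delta)}$, then $m$ is recovered up to an additive constant at the rate for independent data. No periodicity is needed for these conclusions.

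### 2.3. *Bandwidth choice*

We refine $\hat m$ by one scoring step. Let $\chi$ be a smooth function with $0\le\chi\le1$, supported in $[-B+L+2,B-L-2]$. For $i\in\mathscr I$ put
$$\hat\varepsilon_i=Y_i-\hat g(x_i),\qquad \chi_i=\chi\{Y_i-\hat m(x_i)\},\qquad \ell_i=\hat f'(\hat\varepsilon_i)/\hat f(\hat\varepsilon_i),$$
$$\hat J=n^{-1}\sum_{i\in\mathscr I}\chi_i\ell_i^2,\qquad S_i=\hat J^{-1}\chi_i\ell_i\{1-D_i/\hat f(\hat\varepsilon_i)\},$$
and let $S_i=0$ for other $i$. We smooth the quantities $\hat g(x_i)+S_i$ as though they were responses with independent errors.

Write $e_j(x)=\exp(2\pi\sqrt{-1}\,jx)$ and $\theta_j=\int me_{-j}$, and define
$$\hat\theta_j=\int\hat ge_{-j}+n^{-1}\sum_iS_ie_{-j}(x_i),\qquad \hat\nu=n^{-1}\sum_iS_i^2 .$$
Let $\mathscr K$ be the set of sequences $k_j=(1-|j/N|^t)_+$, where $t$ and $N$ are integers with $2\le t\le N$. Each defines a periodic kernel smoother with order parameter $t$ and bandwidth $1/N$. Among those with $N\le(\sum_iD_i)^{1/3}$, let $\hat k$ minimize Mallows' criterion,
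$$M(k)=\sum_{j\ne0}\{(k_j^2-2k_j)|\hat\theta_j|^2+2k_j\hat\nu/n\}.$$
Our final estimator is
$$m^*=\bar Y+\Pi\Big(\sum_{j\ne0}\hat k_j\hat\theta_je_j\Big),$$
where $\Pi$ is projection onto the ball of radius $L$ in $L^2[0,1]$. If any step is undefined we put $m^*=\bar Y$.

The benchmark is the risk of the same smoother when the errors are independent with variance $1/I$:
$$R_I(k)=\sum_{j\ne0}(1-k_j)^2|\theta_j|^2+(nI)^{-1}\sum_{j\ne0}k_j^2 .$$
Pinsker's bound for total information $y$ is
$$P(y)=\{(2s+1)Q^2\}^{1/(2s+1)}\big[s/\{\pi(s+1)y\}\big]^{2s/(2s+1)} .$$

**THEOREM 2.2.** *Let $\mathscr Z$ be a regular family on which $I$ is bounded away from zero, and let $\eta>0$. Then $A$, $B$, $r$ and $\chi$ may be chosen, depending only on $L$, $\eta$ and the bounds for $\mathscr Z$, so that for all sufficiently large $n$,*
$$E\|m^*-m\|^2\le(1+\eta)\Big\{\tau^2/\lambda+\inf_{k\in\mathscr K}R_I(k)\Big\} \tag{2.4}$$
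*for all $Z\in\mathscr Z$ and $m\in\mathscr M_2(L)$. Furthermore, for each integer $s\ge2$ and each $0<Q\le L$, the same estimator satisfies*
$$\sup_{m\in\mathscr M_s(Q)}E\|m^*-m\|^2\le\{1+\eta+o(1)\}\{\tau^2/\lambda+P(nI)\}, \tag{2.5}$$
*uniformly in $Z\in\mathscr Z$.*

The estimator does not use $\lambda$, $b$, $\sigma$, $s$ or $Q$. The bandwidth that minimizes $R_I$ does not depend on the range of dependence at all.

### 2.4. *Lower bounds*

Neither constant in (2.5) can be improved, and the condition $I>0$ is necessary. The infima below are over all estimators, including those that use $\lambda$, $s$ and $Q$.

**THEOREM 2.3.** *Let $Z$ be a regular diffusion, $s\ge2$ an integer, $0<Q\le L$ and $0<\eta<1$.*

(i) *Suppose that $\sigma$ is not constant. Then $Z$ belongs to a one-parameter regular family $\mathscr Z$, on which $\tau^2$ and $I$ are within factors $1\pm\eta$ of their values at $Z$, such that for all sufficiently large $n$,*
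$$\inf_{\tilde m}\sup_{\mathscr Z}\sup_{m\in\mathscr M_s(Q)}E\|\tilde m-m\|^2\ge(1-\eta)\{\tau^2/\lambda+P(nI)\}.$$
*Here $\tau^2$ and $I$ are evaluated at $Z$. If the law of $Z$ is known, the bound holds with $\tau^2/\lambda$ deleted.*

(ii) *Suppose that $\sigma$ is constant. Then $\inf_{\tilde m}\sup_{m\in\mathscr M_s(Q)}E\|\tilde m-m\|^2$ is of exact order $\lambda^{-2s/(2s+1)}$, even if the law of $Z$ is known.*

## 3. Examples

*Errors with the same autocovariance.* If $b(z)=-z/5$, then $\gamma(t)=\gamma(0)e^{-|t|/5}$ for every $\sigma$. Constant $\sigma$ gives the Gaussian process simulated by Hall, Lahiri and Polzehl (1995). Now take $\sigma(z)=\sigma_0\exp(\beta\tanh z)$, with $\beta\ne0$ as small as desired, and compare the result with the Gaussian process of the same variance. Every linear estimator has the same MISE under both. By Theorem 2.3(ii), no linear estimator improves on the rate $\lambda^{-4/5}$ over $\mathscr M$ for either process. Yet for $\beta\ne0$ the estimator $\hat m$ has rate $\lambda^{-1}+n^{-4/5}$. When $\lambda=n^{4/5}$ the two rates are $n^{-16/25}$ and $n^{-4/5}$.

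*Errors with normal marginals.* Let $\sigma$ be smooth, positive and nonconstant, but constant outside a compact set, and put $b(z)=\frac12\{a'(z)-za(z)\}$. Then $Z$ is a regular diffusion with $I>0$, and each error is exactly standard normal. The improvement therefore does not come from non-normality of the marginal distribution.

*Nonintegrable autocovariance.* Let $0<\alpha<1$ and $\psi(t)=(1+t)^{-(1+\alpha)/2}$, and put
$$X_t=\int_{-\infty}^t\psi(t-u)\,dW_u,\qquad Z_t=G(X_t).$$
Suppose that $EG(X_0)=0$, that $G'$ is positive and bounded away from zero, and that each derivative of $G$ of order at least one is bounded. The autocovariances of $X$ and $Z$ are of order $t^{-\alpha}$.

We have $dX_t=X^{(1)}_t\,dt+dW_t$, where $X_t^{(1)}=\int_{-\infty}^t\psi'(t-u)\,dW_u$. Itô's formula gives (C1), with $\sigma=G'\circ G^{-1}$ and $b_t=G'(X_t)X_t^{(1)}+\frac12G''(X_t)$. The covariance matrix of $(X_{it})_{0\le i<l}$ has row sums $O\{l(lt)^{-\alpha}\}$. Hence the average in (C2) is a function of a standard normal vector with Lipschitz constant $O\{(lt)^{-\alpha/2}\}$, and Gaussian concentration gives (C2) with $\kappa=\alpha/2$.

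If $G$ is not affine and $\lambda=O(n^{2/3})$, Theorem 2.1 shows that the MISE of $\hat m$ is asymptotic to $E\bar\varepsilon^2$, which is of order $\lambda^{-\alpha}$. Balancing the variance and squared bias of a second-order kernel estimator gives only $\lambda^{-4\alpha/(4+\alpha)}$. We do not prove a lower bound for this example.

## 4. Proofs

The letters $C$ and $c$ denote positive constants. They depend only on $L$, the constants defining the estimator and the bounds in our assumptions, including a lower bound for $\int(a')^2$ over the interval in Theorem 2.1. All estimates are therefore uniform in $m$ and over the families considered.

Write $X=O_*(\rho)$ if $E|X|^q\le C_q\rho^q$ for every $q\ge1$, uniformly in any indices. Such bounds may be multiplied, by Hölder's inequality, and summed or integrated, by Minkowski's. A bound *on* an event refers to $X$ multiplied by the indicator of that event. An event is *almost certain* if its complement has probability $O(\lambda^{-q})$ for every $q$. Burkholder's inequality shows that, for martingale differences $y_i=O_*(1)$ and constants $c_i$,
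$$\sum_ic_iy_i=O_*\Big\{\Big(\sum_i|c_i|^2\Big)^{1/2}\Big\}. \tag{4.1}$$

**LEMMA 4.1.** *A regular diffusion satisfies* (C1) *and* (C2) *with $\kappa=\frac12$. If each $y_i=O_*(1)$ is a function of $(\varepsilon_i,\varepsilon_{i+1})$, then*
$$\sum_{i<l}(y_i-Ey_i)=O_*\{\Delta^{-1}(1+l\Delta)^{1/2}\}. \tag{4.2}$$
*Moreover $\lambda E\bar\varepsilon^2=\tau^2+o(1)$, and $\tau^2=E(aK^2)(Z_0)\ge c$, where*
$$K(z)=2\{a(z)p(z)\}^{-1}\int_z^\infty yp(y)\,dy .$$

PROOF. The stationary density satisfies $(ap)'=2bp$. So it is bounded, is bounded away from zero on compact sets, and has sub-Gaussian tails. Condition (C1) follows because $b$ is Lipschitz.

The derivative of $\log(ap)$ is at most $-1$ for large $z$ and at least $1$ for large $-z$. Hence $\int_z^\infty p\int_0^z(1/p)$ is bounded for $z>0$, and likewise for $z<0$. This is Muckenhoupt's criterion for a Poincaré inequality [Bakry, Gentil and Ledoux (2014), Section 4.5]. The reversible process $Z$ therefore has a spectral gap. Consequently its strong mixing coefficients are at most $e^{-ct}$, and $\gamma$ is nonnegative, decreasing on $[0,\infty)$ and bounded by $Ce^{-c|t|}$.

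A sum of $l'$ centred, exponentially strongly mixing variables, each $O_*(1)$, is $O_*(\sqrt{l'})$ [Doukhan (1994), Section 1.4, Theorem 2]. Apply this to $\Delta$ times the sums of $\lceil1/\Delta\rceil$ consecutive terms. The result is (4.2), for any sampling interval $\Delta\le1$, and (C2) follows. Monotonicity of $\gamma$ gives
$$\lambda E\bar\varepsilon^2=\Delta\sum_{|j|<n}(1-|j|/n)\gamma(j\Delta)=\tau^2+O(\Delta+\lambda^{-1}).$$

Since $y\le-Cb(y)$ for large $y$, the identity $(ap)'=2bp$ shows that $K$ is bounded on $[0,\infty)$. The same holds on $(-\infty,0]$, because $EZ_0=0$. Also $\frac12aK'+bK=-z$. By Itô's formula,
$$\int_0^tZ_u\,du=\int_0^t(K\sigma)(Z_u)\,dW_u+O_*(1),$$
whence $\tau^2=E(aK^2)(Z_0)$. Finally, $E(aK)(Z_0)=2EZ_0^2\ge c$, so $\tau^2\ge c$. □

PROOF OF THEOREM 2.1. Put $\rho=n^{-2/5}+\lambda^{-2(1-\delta)}+\Delta$, omitting $\Delta$ in the case of a regular diffusion.

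*Step 1: the squared increments.* Let $U_i=D_i/\Delta$ and
$$\eta_i=\Delta^{-1}\big[(\varepsilon_{i+1}-\varepsilon_i)^2-E\{(\varepsilon_{i+1}-\varepsilon_i)^2\mid\mathscr F_{i\Delta}\}\big].$$
The $\eta_i$ are martingale differences, and both $\eta_i$ and $U_i$ are $O_*(1)$. Since $|m'|\le3L$, we have $U_i=\Delta^{-1}(\varepsilon_{i+1}-\varepsilon_i)^2+O_*(n^{-1/2})$. By Itô's formula, $E\{(Z_{t+\Delta}-Z_t)^2\mid\mathscr F_t\}$ equals
$$\int_t^{t+\Delta}E\{a(Z_u)+2(Z_u-Z_t)b_t+2(Z_u-Z_t)(b_u-b_t)\mid\mathscr F_t\}\,du .$$
By (C1) and a second use of Itô's formula, the three conditional expectations are $a(Z_t)+O_*(\Delta)$, $O_*(\Delta)$ and $O_*(\Delta)$. Therefore
$$U_i=a_n(\varepsilon_i)+\eta_i+d_i, \tag{4.3}$$
with $a_n=a$ and $d_i=O_*(n^{-1/2}+\Delta)$.

For a regular diffusion take instead $a_n(z)=\Delta^{-1}E(Z^z_\Delta-z)^2$, where $Z^z$ starts at $z$. Then (4.3) holds with $d_i=O_*(n^{-1/2})$. When the coefficients have bounded derivatives of all orders, $Z_t^z$ is smooth in $z$, and its derivatives solve the formally differentiated equations and have bounded moments for $t\le1$ [Kunita (1990), Section 4.6]. Hence $\partial_z^j(Z_\Delta^z-z)=O_*(\Delta^{1/2})$ for each $j\ge0$, uniformly on $\mathscr J$. By Leibniz's rule, each derivative of $a_n$ is bounded on $\mathscr J$. The calculation above gives $a_n=a+O(\Delta)$ on $\mathscr J$, so by interpolation each derivative converges uniformly too. In either case $a_n\in\mathscr C$ for large $n$.

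*Step 2: the points $(x_i,Y_i)$ fill a rectangle.* Divide $\mathscr R=[0,1]\times[-B,B]$ into equal cells with sides
$$w_1\sim\lambda^{-1+\delta},\qquad w_2\sim\lambda^{-\kappa\delta/3}.$$
Divide each side of each cell into $M_0$ equal parts, giving $M_0^2$ boxes per cell. By equivalence of norms on polynomials, we may choose $M_0=M_0(r)$ so that every polynomial of degree less than $r$ has, throughout some box, absolute value at least half of its maximum absolute value on the cell.

Consider a box $\mathscr B_1\times\mathscr B_2$, and fix $x^0\in\mathscr B_1$. The number $l$ of design points in $\mathscr B_1$ is of order $nw_1$. Let $\phi$ be the tent function, with slopes $\pm1$, whose support is the middle half of $\mathscr B_2-m(x^0)$. Since $w_1=o(w_2)$, the conditions $x_i\in\mathscr B_1$ and $\phi(\varepsilon_i)>0$ imply that $Y_i$ is interior to $\mathscr B_2$.

By (C2), $E\phi(Z_0)\ge cw_2^2$, and the average of $\phi(\varepsilon_i)$ over the $l$ points differs from this expectation by $O_*\{(\lambda w_1)^{-\kappa}\}=O_*(w_2^3)$. Now $\phi\le w_2$, and the number of boxes is bounded by a power of $\lambda$. Markov's inequality therefore shows that the event
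$$\Omega=\{\text{every box contains at least }cnw_1w_2\text{ of the points }(x_i,Y_i),\ i\le n-1\}$$
is almost certain. In the remaining steps we work on $\Omega$.

*Step 3: comparison of norms.* Put $\hat a=\hat f/\Delta$. Then $(\hat a,\hat g)$ minimizes (2.2) with $U_i$ in place of $D_i$. Minimizing over multiples of $\hat a$ gives
$$\sum_{\mathscr I}\hat a(\hat\varepsilon_i)^2=\sum_{\mathscr I}U_i\hat a(\hat\varepsilon_i).$$
So $\min\hat a\le A\sum_iU_i/\#\mathscr I$. Since $\#\mathscr I\ge cn$,
$$T\equiv1+\max_{j\le r}\operatorname{ess\,sup}|\hat a^{(j)}|=O_*(1).$$

Define
$$F(x,y)=\hat a\{y-\hat g(x)\}-a_n\{y-m(x)\},\qquad \|F\|_n^2=n^{-1}\sum_{\mathscr I}F(x_i,Y_i)^2,$$
and let $\|F\|_{\mathscr R}$ be the norm in $L^2(\mathscr R)$. On each cell replace $\hat a$ and $a_n$ by Taylor polynomials of degree $r-1$, and then $\hat g$ and $m$ by tangent lines. This gives a polynomial of degree less than $r$ that differs from $F$ on the cell by at most
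$$E_0=CT\Big\{w_2^r+w_1\int(|\hat g''|+|m''|)\Big\},$$
the integral being over the base of the cell. By the choice of $M_0$, the cell contains a box such that
$$\sup_{\rm cell}|F|\le2\inf_{\rm box}|F|+3E_0 .$$
Square this, multiply by $w_1w_2$ and sum over cells. Using the definition of $\Omega$, the bound $w_2^r\le Cw_1^2$ and the Cauchy–Schwarz inequality, we obtain
$$\|F\|_{\mathscr R}^2\le C\|F\|_n^2+CT^2w_1^4. \tag{4.4}$$

*Step 4: the least squares bound.* The derivatives $\partial_x^j\partial_y^lF$, for $j\le2$ and $l\le4$, have $L^2(\mathscr R)$ norms at most $CT$. Extend $F$ by higher-order reflection in each variable in turn, and multiply by a smooth cut-off that equals 1 on $\mathscr R$. This operation is bounded both in $L^2$ and in the Sobolev norm formed from those derivatives. On a fixed larger rectangle the extension has an absolutely convergent Fourier series $\sum c_{jl}e_{jl}(x,y)$, where $|e_{jl}|=1$ and
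$$\sum|c_{jl}|^2\le C\|F\|^2_{\mathscr R},\qquad \sum\omega_{jl}|c_{jl}|^2\le CT^2,\qquad \omega_{jl}=(1+|j|)^4(1+|l|)^8 .$$

Since $Y_i$ is $\mathscr F_{i\Delta}$-measurable, (4.1) gives
$$z_{jl}\equiv n^{-1}\sum_{\mathscr I}\eta_ie_{jl}(x_i,Y_i)=O_*(n^{-1/2}).$$
Put $h=n^{-1/5}$ and $\Xi^2=\sum|z_{jl}|^2/(1+h^4\omega_{jl})$. Then
$$\sum_{j,l}(1+h^4\omega_{jl})^{-1}\le C\sum_lh^{-1}(1+|l|)^{-2}\le Ch^{-1},$$
so $\Xi=O_*(n^{-2/5})$. By the Cauchy–Schwarz inequality,
$$\Big|n^{-1}\sum_{\mathscr I}\eta_iF(x_i,Y_i)\Big|\le C\,\Xi\,(\|F\|_{\mathscr R}+Th^2).$$

Comparing the criterion at $(\hat a,\hat g)$ and at $(a_n,m)$ gives $\|F\|_n^2\le2n^{-1}\sum_{\mathscr I}(\eta_i+d_i)F(x_i,Y_i)$. Together with (4.4), this yields
$$\|F\|^2_{\mathscr R}\le C\,\Xi\,(\|F\|_{\mathscr R}+Th^2)+Cn^{-1}\sum_id_i^2+CT^2w_1^4 .$$
Hence $\|F\|_{\mathscr R}=O_*(\rho)$.

*Step 5: recovery of $m$.* Put $v=m-\hat g$, $\bar v=\int v$ and $u=v-\bar v$. Let $\mathscr J_1=[-B+L,B-L]$ and $\mathscr J_2=[-B+L+1,B-L-1]$, and define
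$$\Gamma(x)=\|\hat a\{\cdot+v(x)\}-a_n\|_{L^2(\mathscr J_1)} .$$
The substitution $y=z+m(x)$ shows that $\int\Gamma^2\le\|F\|_{\mathscr R}^2$.

Let $t=v(x)-v(x')$, and suppose that $|t|\le1$. Since $z+v(x)=z+t+v(x')$, the triangle inequality gives
$$\Gamma(x)+\Gamma(x')\ge\|a_n(\cdot+t)-a_n\|_{L^2(\mathscr J_2)}\ge|t|\,\|a_n'\|_{L^2(\mathscr J_2)}-Ct^2 .$$
As $a$ is not constant on $\mathscr J_2$, the right-hand side is at least $c|t|$ whenever $|t|\le t_0$, for a fixed $t_0\in(0,1)$.

Because $|v'|\le6L$, we may divide $[0,1]$ into a fixed number of equal intervals so that $v$ varies by at most $t_0$ on any two adjacent ones. Square the inequality $c|v(x)-v(x')|\le\Gamma(x)+\Gamma(x')$, and integrate over $x$ and $x'$ in the same or adjacent intervals. This bounds the variance of $v$ within each interval, and the squared difference between its means on adjacent intervals, by $C\int\Gamma^2$. Therefore $\|u\|\le C\|F\|_{\mathscr R}$.

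Put $\tilde a=\hat a(\cdot+\bar v)$. For every $x$ we have $\|\tilde a-a_n\|_{L^2(\mathscr J_1)}\le\Gamma(x)+CT|u(x)|$. Thus, on $\Omega$,
$$\|u\|+\|\tilde a-a_n\|_{L^2(\mathscr J_1)}=O_*(\rho). \tag{4.5}$$
Finally, $\hat m-m-\bar\varepsilon=-u+O(n^{-1})$ always. Since $u$ is bounded and $\Omega$ is almost certain, (2.3) follows. □

PROOF OF THEOREM 2.2. Let $\ell=a'/a$, so that $I=\frac12E\ell(Z_0)^2$. The function $\ell$ is bounded and the laws of $Z_0$ are tight. We may therefore choose $\chi$ so that
$$E(\chi\ell^2)(Z_0)\ge2I/(1+\eta/2)\quad\text{on }\mathscr Z .$$
Choose $B$ to accommodate the support of $\chi$. Take $\delta=\frac14$, $r=48$ and $A$ as in Theorem 2.1. Since $p$ is bounded, $\|a'\|_{L^2(\mathscr J_2)}\ge c$. So the preceding proof applies uniformly on $\mathscr Z$, with $\rho\le2\lambda^{-2/5}$. We keep its notation, and shrink $\Omega$ when necessary to another almost certain event.

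*Step 1: reduction to martingale errors.* By (4.5) and the Gagliardo–Nirenberg interpolation inequalities, on $\Omega$,
$$\sup|u|+\|\tilde a-a_n\|_{C^2(\mathscr J_1)}=O_*(\lambda^{-3/10}),\qquad \|u'\|=O_*(\lambda^{-1/5}). \tag{4.6}$$
Also $Y_i-\hat m(x_i)=\varepsilon_i+u(x_i)-\hat c$, where $\hat c=\bar\varepsilon+O(n^{-1})=O_*(\lambda^{-1/2})$ by (4.2). We may assume that, on $\Omega$, both $|\hat c|$ and the first quantity in (4.6) are less than a small constant.

By (4.2) again, $n^{-1}\sum_iU_i=Ea(Z_0)+O(\Delta)+O_*(\lambda^{-1/2})$. So we may also assume that
$$N_1\le\Big(\sum_iD_i\Big)^{1/3}\le N_0,$$
where $N_0$ and $N_1$ are nonrandom integers of order $\lambda^{1/3}$.

Define
$$\psi=\chi a_n'/a_n^2,\qquad J=E(\psi a_n')(Z_0),\qquad \zeta_i=-\psi(\varepsilon_i)\eta_i/J,$$
$$\nu=E\zeta_0^2,\qquad \xi_j=n^{-1}\sum_i\zeta_ie_{-j}(x_i),\qquad r_j=\hat\theta_j-\theta_j-\xi_j .$$
Write $|\cdot|_0$ for the Euclidean norm over the indices $0<|j|\le N_0$. We shall show that, on $\Omega$,
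$$|r|_0=O_*(\lambda^{-8/15}+n^{-1/2}),\qquad \hat\nu-\nu=O_*(\lambda^{-3/10}). \tag{4.7}$$

Put $\hat\psi(z)=\chi(z-\hat c)\tilde a'(z)/\tilde a(z)^2$ and
$$G_1(x,z)=\hat\psi\{z+u(x)\}-\psi(z),\qquad G_2(x,z)=\hat\psi\{z+u(x)\}\big[\tilde a\{z+u(x)\}-a_n(z)\big].$$
These functions vanish for $z\notin\mathscr J_2$. By (4.3), for every $i$,
$$\hat JS_i=J\zeta_i-G_1(x_i,\varepsilon_i)\eta_i+G_2(x_i,\varepsilon_i)-\hat\psi\{\varepsilon_i+u(x_i)\}d_i . \tag{4.8}$$
We have $\|\hat\psi-\psi\|_{C^1}=O_*(\lambda^{-3/10})$ and $\|\hat\psi\|_{C^2}\le CT$. Hence, for $G=G_1$ or $G_2$, (4.6) gives $\sup|G|=O_*(\lambda^{-3/10})$ and
$$[G]^2\equiv\|G(1,\cdot)\|_{C^1}^2+\int_0^1\|\partial_xG(x,\cdot)\|^2_{C^1}\,dx=O_*(\lambda^{-2/5}).$$

The functions $G$ depend on all the data, so we need bounds that hold simultaneously for all of them. Expand $G(x,z)=\sum_lc_l(x)\phi_l(z)$, where $\phi_l(z)=\exp(\pi\sqrt{-1}\,lz/B)\,1(|z|\le B)$. Then
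$$\sum_l(1+l^2)\{|c_l(1)|^2+\|c_l'\|^2\}\le C[G]^2 .$$
Let $y_{il}$ denote either $\phi_l(\varepsilon_i)\eta_i$ or $\phi_l(\varepsilon_i)-E\phi_l(Z_0)$. By (4.1) or (4.2),
$$V_{jl}(x)\equiv n^{-1}\sum_{x_i\le x}e_{-j}(x_i)y_{il}=O_*(\lambda^{-1/2}).$$
Moreover,
$$n^{-1}\sum_ic_l(x_i)e_{-j}(x_i)y_{il}=c_l(1)V_{jl}(1)-\int_0^1c_l'V_{jl}.$$
By the Cauchy–Schwarz inequality, the sum of these quantities over $l$ has squared modulus at most
$$C[G]^2\sum_l(1+l^2)^{-1}\{|V_{jl}(1)|^2+\|V_{jl}\|^2\}=O_*(\lambda^{-7/5}).$$
Now sum over $j$, and put $\bar G_2(x)=\int G_2(x,z)p(z)\,dz$. We conclude that the discrete Fourier coefficients of $G_1(x_i,\varepsilon_i)\eta_i$, and those of $G_2(x_i,\varepsilon_i)-\bar G_2(x_i)$, have norm $|\cdot|_0$ equal to $O_*(N_0^{1/2}\lambda^{-7/10})=O_*(\lambda^{-8/15})$.

By Taylor expansion and (4.6), uniformly in $x$,
$$\bar G_2(x)=\int\psi(\tilde a-a_n)p+Ju(x)+O_*(\lambda^{-3/5}).$$
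The first term is constant, so it contributes nothing for $0<|j|\le N_0$. By Bessel's inequality, the remainder and the last term of (4.8) together contribute $O_*(\lambda^{-3/5}+n^{-1/2})$. Replacing the discrete Fourier coefficients of $u$ by $\int ue_{-j}$ causes an error of norm $O(N_0^{3/2}/n)=O(n^{-1/2})$.

Next, by (4.2) and (4.6),
$$\hat J=n^{-1}\sum_i(\hat\psi\tilde a')\{\varepsilon_i+u(x_i)\}=J+O_*(\lambda^{-3/10}),$$
and we may assume that $\hat J\ge J/2\ge c$ on $\Omega$. Since $|\xi|_0+\|u\|=O_*(\lambda^{-1/3})$, replacing $\hat J$ by $J$ causes an error $O_*(\lambda^{-19/30})$. Finally, $\int(\hat g+u)e_{-j}=\theta_j$ for $j\ne0$. This proves the first part of (4.7).

Equation (4.8) also gives $S_i=\zeta_i+O_*(\lambda^{-3/10})$, and by (4.2),
$$n^{-1}\sum_i\zeta_i^2=\nu+O_*(\lambda^{-1/2}). \tag{4.9}$$
This proves the second part.

Since $\eta_0=a(Z_0)\{(W_\Delta-W_0)^2/\Delta-1\}+O_*(\Delta^{1/2})$, we have
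$$\nu=\frac{2E(\chi^2\ell^2)(Z_0)}{\{E(\chi\ell^2)(Z_0)\}^2}+o(1),\qquad\text{and so}\qquad c\le\nu\le\frac{1+\eta/2+o(1)}{I}. \tag{4.10}$$

*Step 2: Mallows' criterion.* Let $R(k)$ be $R_I(k)$ with $\nu$ in place of $1/I$, and consider $k\in\mathscr K$ with $N\le N_0$. Then $R(k)\ge cN/n$.

For real constants $c_j$ with $|c_j|\le1$, vanishing unless $0<|j|<N$, put $\Lambda(l)=\sum_jc_j\cos(2\pi jl/n)$. Then $\sum_{l=0}^{n-1}\Lambda(l)^2\le2nN$ and
$$\sum_jc_j|\xi_j|^2=n^{-2}\Lambda(0)\sum_i\zeta_i^2+2n^{-2}\sum_i\zeta_i\sum_{i'<i}\Lambda(i-i')\zeta_{i'} .$$
Apply (4.9) to the first term, and (4.1) twice to the second. This gives
$$\sum_jc_j(|\xi_j|^2-\nu/n)=O_*(N^{1/2}/n). \tag{4.11}$$
For arbitrary constants $c_j$, $0<|j|\le N_0$, (4.1) and Parseval's identity give
$$\sum_jc_j\xi_j=O_*(n^{-1/2}|c|_0). \tag{4.12}$$

Let $\mathscr L(k)=\sum_{j\ne0}|k_j\hat\theta_j-\theta_j|^2$. With sums over $0<|j|\le N_0$, and for a random variable $M^0$ not depending on $k$,
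$$\mathscr L(k)-R(k)=\sum k_j^2(|\xi_j+r_j|^2-\nu/n)-2\operatorname{Re}\sum k_j(1-k_j)\bar\theta_j(\xi_j+r_j),$$
$$\begin{aligned}M(k)-M^0-R(k)={}&\sum(k_j^2-2k_j)(|\xi_j+r_j|^2-\nu/n)+2n^{-1}(\hat\nu-\nu)\sum k_j\\&+2\operatorname{Re}\sum(1-k_j)^2\bar\theta_j(\xi_j+r_j).\end{aligned}$$
By (4.7), (4.11) and (4.12), the terms not involving $r$ are $O_*[\{R(k)/n\}^{1/2}]$. Those involving $r$ are bounded by
$$C|r|_0\Big\{|r|_0+R(k)^{1/2}+\Big(\sum_{0<|j|<N}|\xi_j|^2\Big)^{1/2}\Big\}.$$
Fix a small $\epsilon>0$. Using (4.11) once more, we see that both differences are bounded in absolute value by
$$\epsilon R(k)+C_\epsilon|r|_0^2+X_k\{R(k)/n\}^{1/2},\qquad X_k=O_*(1).$$

There are fewer than $N$ members of $\mathscr K$ for each $N$, and $\sum_NN^{1-q/4}<\infty$ for $q>8$. Hence $X=\max_kN^{-1/4}X_k$ is $O_*(1)$. Since $N\le CnR(k)$,
$$X_k\{R(k)/n\}^{1/2}\le CXR(k)^{3/4}n^{-1/4}\le\epsilon R(k)+C_\epsilon X^4/n .$$
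As $\hat k$ minimizes $M$, it follows that, on $\Omega$,
$$\mathscr L(\hat k)\le\frac{(1+2\epsilon)^2}{1-2\epsilon}\min_{N\le N_1}R(k)+C_\epsilon(|r|_0^2+X^4/n).$$
By (4.7), and because $\lambda=o(n)$, the last term has expectation $o(\lambda^{-1})$ on $\Omega$.

If $N>N_1$, replace $(t,N)$ by $(\min(t,N_1),N_1)$. The variance term does not increase, and the new squared bias is at most $L^2(2\pi N_1)^{-4}=o(\lambda^{-1})$. The restriction $N\le N_1$ may therefore be dropped at a cost of $o(\lambda^{-1})$.

Projection does not increase the error of the nonconstant part of $m^*$, and it bounds that error off $\Omega$. The error of the constant part is $\bar\varepsilon+O(n^{-1})$, and the two parts are orthogonal. Lemma 4.1 and (4.10) now give (2.4), on taking $\epsilon$ small enough.

*Step 3: Pinsker's bound.* For $m\in\mathscr M_s(Q)$ and $t=s$,
$$R_I(k)\le\frac{Q^2}{(2\pi N)^{2s}}+\frac{4s^2N}{(s+1)(2s+1)nI}.$$
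Define $N(y)$ by
$$\{2\pi N(y)\}^{2s+1}=\pi(s+1)(2s+1)Q^2y/s. \tag{4.13}$$
At $N=\lceil N(nI)\rceil$ the bound is asymptotic to $P(nI)$, which proves (2.5). □

The next lemma identifies $I$ as the information per observation.

**LEMMA 4.2.** *Let $Z$ be a regular diffusion, and let $g(x)$ be $\sqrt2\cos(2\pi jx)$ or $\sqrt2\sin(2\pi jx)$, where $0<j<n/2$. For any fixed $m_0$, the Fisher information $I_j$ for $\theta$ in model* (2.1)*, with $m=m_0+\theta g$, satisfies*
$$I_j^{1/2}\le(nI)^{1/2}+C\lambda^{1/2}+Cj\lambda^{-1/2}.$$

PROOF. Put $H(z)=\int_0^z1/\sigma$. Then $X=H(Z)$ has unit volatility and drift $\beta=(b/\sigma-\sigma'/2)\circ H^{-1}$. Let $V=(\beta^2+\beta')/2$. Since $|\beta'|\le C(1+|\beta|)$, the function $V$ is bounded below. Also $|V(x)|+|V'(x)|\le C(1+x^2)$.

Write $x=H(z)$ and $x'=H(z')$. Girsanov's theorem gives the transition density of $Z$ in the form obtained by Dacunha-Castelle and Florens-Zmirou (1986):
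$$p_\Delta(z,z')=\frac{\Psi(x,x')}{(2\pi\Delta)^{1/2}\sigma(z')}\exp\Big\{-\frac{(x'-x)^2}{2\Delta}+\int_x^{x'}\beta\Big\},$$
$$\Psi(x,x')=E\exp\Big[-\Delta\int_0^1V\{x+t(x'-x)+\Delta^{1/2}W^0_t\}\,dt\Big],$$
where $W^0$ is a Brownian bridge.

Let $\tilde E$ denote expectation after reweighting by the exponential in $\Psi$. Jensen's inequality, and the lower bound for $V$, show that the reweighting density is at most $\exp\{C(1+x^2+x'^2)\}$. Since $E\exp\{\sup(W^0)^2\}<\infty$, a second use of Jensen's inequality gives
$$\tilde E\sup(W^0)^2\le\log\tilde E\exp\{\sup(W^0)^2\}\le C(1+x^2+x'^2).$$
Therefore $|\nabla\log\Psi|\le C\Delta(1+x^2+x'^2)$.

Let $s_i$ and $s_i'$ be the values at $(\varepsilon_i,\varepsilon_{i+1})$ of $(\partial_z+\partial_{z'})\log p_\Delta$ and $\partial_{z'}\log p_\Delta$, respectively. The function $\int_0^{x'}\beta$ is bounded above. So $p_\Delta$ and its gradient have Gaussian tails in $z'$, locally uniformly in $z$, and both scores have zero mean given the past. We have
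$$\frac1{\sigma(z')}-\frac1{\sigma(z)}=-\frac{\sigma'(z)}{\sigma(z)}(x'-x)+O\{(x'-x)^2\},$$
and an increment of $X$ over time $\Delta$ differs from that of $W$ by $O_*(\Delta)$. Differentiating $\log p_\Delta$, we find that
$$s_i=\frac{\sigma'(\varepsilon_i)}{\sigma(\varepsilon_i)}\Big\{\frac{(W_{(i+1)\Delta}-W_{i\Delta})^2}{\Delta}-1\Big\}+O_*(\Delta^{1/2}),\qquad s_i'=O_*(\Delta^{-1/2}).$$
In particular $(Es_i^2)^{1/2}\le I^{1/2}+C\Delta^{1/2}$.

Apart from its sign, the score for $\theta$ is
$$g(0)\frac{p'(\varepsilon_0)}{p(\varepsilon_0)}+\sum_ig(x_i)s_i+\sum_i\{g(x_{i+1})-g(x_i)\}s_i' .$$
The terms within each sum are orthogonal, $\sum_ig(x_i)^2=n$, and $|g(x_{i+1})-g(x_i)|\le Cj/n$. The lemma follows from Minkowski's inequality. □

PROOF OF THEOREM 2.3. We use the van Trees inequality [Gill and Levit (1995)] in the following form. Suppose that a smooth one-parameter model has Fisher information $I(\theta)$, and that $\theta$ has a smooth, compactly supported prior density with finite Fisher information $I_0$. Then any estimator of a smooth function $\mu(\theta)$ has Bayes mean squared error at least
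$$\{E\mu'(\theta)\}^2/\{EI(\theta)+I_0\}.$$
Our parameters will be independent under the prior, and we apply the inequality to each one conditionally on the others. Fix a small $\epsilon>0$.

*Step 1: the nonconstant part of $m$.* Let $y=y_n\to\infty$, and let $N=N(y)$ be as in (4.13). For $j>0$ put $g_j(x)=\sqrt2\cos(2\pi jx)$ and $g_{-j}(x)=\sqrt2\sin(2\pi jx)$. Define
$$m_0=\sum_{0<|j|<N}t_j\Theta_jg_j,\qquad t_j^2=y^{-1}(|N/j|^s-1).$$
Here the $\Theta_j$ are independent and have a common smooth, compactly supported density, with $E\Theta_j^2<1$ and Fisher information at most $1+\epsilon$. Such a density is obtained by smoothly truncating a normal density with variance slightly less than 1.

By (4.13), $\sum(2\pi j)^{2s}t_j^2\to Q^2$, and each term is $O(N^{-1})$. Hoeffding's inequality shows that $\|m_0^{(s)}\|\le Q$ with probability $1-O(e^{-cN})$, where $c$ may now depend on the prior. On that event $\|m_0''\|\le L$ and $\sup|m_0|\le\|m_0'\|\le L/2$. Furthermore $\|m_0\|$ is always bounded, and we may restrict attention to estimators with $\|\tilde m\|\le L$. So the complementary event contributes only $O(e^{-cN})=o\{P(y)\}$ to the Bayes risk.

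If $I_j\le y$ for all $0<j<N$, the Bayes risks for the coefficients of $m_0$ sum to at least
$$\sum_{0<|j|<N}\frac1{y+(1+\epsilon)t_j^{-2}}\ge\frac1{(1+\epsilon)y}\sum_{0<|j|<N}(1-|j/N|^s)\sim\frac{P(y)}{1+\epsilon}. \tag{4.14}$$

When $I>0$, Lemma 4.2 permits $y=(1+\epsilon)nI$. This proves the assertion in (i) for a known law. When $I=0$ the lemma permits $y=C\lambda$, which proves the lower bound in (ii).

For the upper bound in (ii), use the empirical Fourier series of the $Y_i$, truncated at frequency $N=\lfloor\lambda^{1/(2s+1)}\rfloor$. By (4.2), its MISE is $O(N^{-2s}+N/\lambda+N^3/n^2)=O(\lambda^{-2s/(2s+1)})$.

*Step 2: the constant part.* By Lemma 4.1 there is a smooth, compactly supported $\phi$, close to $K$ in $L^2(ap)$, such that
$$\{E(aK\phi)(Z_0)\}^2\ge(1-\epsilon)\,\tau^2\,E(a\phi^2)(Z_0)>0 .$$
Let $Z^\vartheta$ be the stationary diffusion with volatility $\sigma$ and drift $b+\vartheta a\phi$. Its marginal density is proportional to $p\exp(2\vartheta\Phi)$, where $\Phi'=\phi$. Denote its mean by $\mu(\vartheta)$. Since $(apK)'=-2zp$, integration by parts gives
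$$\mu'(0)=2E\{Z_0\Phi(Z_0)\}=E(aK\phi)(Z_0).$$

Let $\mathscr Z$ consist of the processes $Z^\vartheta-\mu(\vartheta)$ with $|\vartheta|\le\vartheta_0$. This is a regular family. By their integral formulae, $I$ and $\tau^2$ are continuous in $\vartheta$. Give $\vartheta$ a fixed smooth prior density on $[-\vartheta_0,\vartheta_0]$ with finite Fisher information, independently of $m_0$. Take regression function $m_0+\mu(\vartheta)$ and error process $Z^\vartheta-\mu(\vartheta)$, so that
$$Y_i=m_0(x_i)+Z^\vartheta(\lambda x_i).$$
For small $\vartheta_0$ we have $|\mu(\vartheta)|\le L/2$. The regression function then lies in $\mathscr M_s(Q)$ whenever $\|m_0^{(s)}\|\le Q$.

Given $m_0$, the data are a function of the path of $Z^\vartheta$ on $[0,\lambda]$. By Girsanov's theorem, the Fisher information for $\vartheta$ in that path is $\lambda E(a\phi^2)(Z_0^\vartheta)+O(1)$, the last term coming from the initial value. For small $\vartheta_0$ and large $n$, the van Trees inequality gives
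$$E\Big\{\int\tilde m-\mu(\vartheta)\Big\}^2\ge(1-2\epsilon)\tau^2/\lambda . \tag{4.15}$$

For small $\vartheta_0$, Lemma 4.2 still permits $y=(1+\epsilon)nI$, uniformly in $\vartheta$. Thus (4.14) and (4.15) hold under the same prior, and by Bessel's inequality they may be added. Taking $\epsilon$ and $\vartheta_0$ small enough proves (i). □
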